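# Minimum Communication Overhead of Long-Horizon Distributed Model Predictive Control with Private Convex Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the time that distributed decision makers need to minimize a known strictly convex quadratic cost when each holds a private convex constraint set and messages suffer fixed symmetric delays. For every Hessian and every network, a matrix version of Chebyshev's extremal problem defines an exponent $\alpha$. A method with feasible iterates multiplies the optimality gap by at most $18e^{-2\alpha(T+1)}$ in time $T$. Conversely, if the Hessian is replicated $d$ times and $d\to\infty$, no protocol with messages of subexponential length guarantees a factor below $e^{-2\alpha(T+\bar\tau)}$ for all constraint sets and linear terms, where $\bar\tau$ is the largest delay. Both bounds carry over, without replication, to predictive control of stable linear plants as the horizon grows, provided that the Hessian is block Toeplitz with a positive definite symbol. For two-level architectures, $1/\alpha$ is expressed by two block condition numbers, up to a constant factor and an additive multiple of the outer delay. For cascades and trees, an exact formula is given.

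**Keywords-** Distributed model predictive control, communication delays, hierarchical architectures, complexity lower bounds.

## I. Introduction

### A. Motivation and Background

In cooperative Distributed Model Predictive Control (DMPC), several decision makers minimize a common cost by solving local problems and exchanging plans [1]. The time spent on these exchanges delays the control action. The hierarchical method of [2] therefore groups the decision makers into neighborhoods, with frequent exchanges inside a neighborhood and rare exchanges between neighborhoods.

Farhadi and Khodabandehlou [3] proved that this method converges to the optimum and applied it to an irrigation channel. They closed with three questions. What is the communication overhead of a given system, and which technique makes it minimal? How should the neighborhoods be chosen? What is the effect of the weights of the method? The first question concerns all conceivable methods, so it cannot be settled by analyzing one iteration.

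### B. Paper Contributions

We answer the first question in the worst case over private convex constraint sets and linear terms, in high dimension. For a given Hessian and given symmetric delays, the minimum time needed for relative accuracy $\varepsilon$ lies between
$$\frac{\ln(1/\varepsilon)}{2\alpha}-\bar\tau\qquad\text{and}\qquad\frac{\ln(18/\varepsilon)}{2\alpha}.\tag{1}$$
The upper bound holds in every dimension and uses one local quadratic minimization per step. The lower bound allows randomization, unlimited computation, complete knowledge of one's own constraint set, and arbitrary messages of subexponential length. The result also gives a criterion for choosing neighborhoods, and a limit on what any choice of weights in [2], [3] can achieve.

The lower bounds of [4]-[6] hold for a worst-case cost in a class, up to constant factors, and for methods whose iterates satisfy span restrictions. Heterogeneous delays are studied in [7], where non-accelerated rates depending on local delays are obtained, and in [8] for stochastic problems. In comparison, (1) gives the exact exponent for each Hessian and each network, in a bit model in the spirit of [9].

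The closest upper bound is that of Giselsson and Boyd [10]. They obtain the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for Peaceman-Rachford splitting and select a metric that minimizes $\kappa$. For equal delays our rate is theirs, and the new statement is that no protocol improves on it for the given Hessian. Interpolation and robust control methods are used to synthesize algorithms in [11] and, with network dynamics, in [12]. Those works concern prescribed classes of linear algorithms.

Several ingredients are borrowed. Passivity under delays goes back to [13]. The convexity of delay patterns obeying the triangle inequality appears in [14]. Hiding a path among decoys comes from pointer chasing [15]. The test polynomials used for trees are a form of the Combes-Thomas argument [16], and the separation of levels in Section V resembles gradient sliding [17]. The main new step is that one extremal problem supplies both the optimal method and the hard instance.

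### C. Notations

Transpose and conjugate transpose are denoted by $'$ and $\dagger$, and $\imath=\sqrt{-1}$. We write $\langle u,v\rangle\doteq\operatorname{tr}(u'v)$ and $\|u\|_H^2\doteq\langle u,Hu\rangle$. The semidefinite order is $\preceq$. Matrices are partitioned into blocks $H_{ij}$ according to sub-systems. The Chebyshev polynomials are $C_s(\cos\omega)\doteq\cos s\omega$.

### D. Paper Organization

Section II defines the model, the exponent and the method. Section III proves the two bounds. Section IV treats long-horizon DMPC. Section V treats hierarchical architectures and irrigation channels, and Section VI concludes.

## II. Distributed Optimization Method for an Arbitrary Network

Let $H\succ0$ be an $m\times m$ matrix, $m=m_1+\dots+m_n$. The sub-systems $S_1,\dots,S_n$ must solve
$$\min\Big\{J(u)\doteq\tfrac12\langle u,Hu\rangle-\langle g,u\rangle:\ u_i\in\mathcal U_i\subset\mathbb R^{m_i\times d},\ \forall i\Big\}.\tag{2}$$
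Each $\mathcal U_i$ is closed and convex, contains the warm start $\mathbf 0$, and is known only to $S_i$. All sub-systems know $H$ and $g$. The case $d=1$ is the optimization problem of [3], and a general $d$ means $d$ copies of the Hessian. The minimizer is $u^*$ and the minimum is $J^*$. An instance is *normalized* if $J(\mathbf 0)-J^*\le1$.

A message from $S_j$ reaches $S_i$ after $\tau_{ij}$ steps. The delays form an integer-valued metric: $\tau_{ii}=0$, $\tau_{ij}=\tau_{ji}\ge1$ for $i\ne j$, and the triangle inequality holds. Put $\bar\tau\doteq\max\tau_{ij}$.

**Definition 2.1: (Protocol)** In a protocol with deadline $T$, each $S_i$ broadcasts $B$ bits at each time $t=0,\dots,T$. These bits are a measurable function of $g$, $\mathcal U_i$, a shared random seed, and the messages that have reached $S_i$. At time $T$, $S_i$ computes an output $\hat u_i\in\mathcal U_i$ from the same data. The *error* of the protocol is the supremum of $\mathbb E[J(\hat u)-J^*]$ over normalized instances.

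Computation is free in this model, so $T$ is the communication overhead.

Let $\mathcal P$ be the space of real symmetric $m\times m$ matrix polynomials $Q(x)$ with $\deg Q_{ij}\le\tau_{ij}$. Let $\mathcal Q\subset\mathcal P$ be the cone of those with $Q(x)\succeq0$ on $[-1,1]$.

**Definition 2.2: (Communication Exponent)**
$$\alpha=\alpha(H,\tau)\doteq\inf\big\{\beta>0:\ \operatorname{tr}\big(HQ(\cosh\beta)\big)\le0\ \text{ for some }Q\in\mathcal Q\setminus\{0\}\big\}.\tag{3}$$

The diagonal blocks of $Q\in\mathcal Q$ are constant, so $\operatorname{tr}Q$ is a constant, positive unless $Q=0$. The slice $\operatorname{tr}Q=1$ of $\mathcal Q$ is compact, and $\operatorname{tr}(HQ(1))>0$ on it. Hence $\alpha>0$.

If $H$ is block diagonal, then $\alpha=\infty$ and no communication is needed. We exclude this case. The choice $Q=I-\epsilon xH_{\rm off}$, with $H_{\rm off}$ the off-diagonal part of $H$, then gives $\alpha<\infty$. By continuity,
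$$\min\{\operatorname{tr}(HQ(\cosh\alpha)):Q\in\mathcal Q,\ \operatorname{tr}Q=1\}=0.\tag{4}$$
The cone $\mathcal Q$ is preserved by $Q(x)\mapsto Q(\theta x)$ for $0<\theta\le1$, so the condition in (3) is monotone in $\beta$. By the matrix Fejér-Riesz theorem it is a semidefinite feasibility problem. Thus $\alpha$ can be found off-line by bisection. Put $\rho\doteq e^{-\alpha}$.

**Lemma 2.3: (Extremal Pair)**

(i) There is a nonzero $Q\in\mathcal Q$ with $\sum_j\operatorname{tr}\big(H_{ij}Q_{ji}(\cosh\alpha)\big)=0$ for every $i$.

(ii) There is a measure $\mu$ on $[-1,1]$, with real positive semidefinite matrix values, such that
$$\int C_s\,d\mu_{ij}=0\quad(0\le s<\tau_{ij}),\qquad H=\int\frac{\sinh\alpha}{\cosh\alpha-x}\,d\mu(x).\tag{5}$$

*Proof:* (i) Let $Q$ attain (4). For real $s_1,\dots,s_n$, the polynomial with blocks $s_is_jQ_{ij}$ lies in $\mathcal Q$. Hence the symmetric $n\times n$ matrix with entries $\operatorname{tr}(H_{ij}Q_{ji}(\cosh\alpha))$ is positive semidefinite. Its entries sum to zero, so each of its rows sums to zero.

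(ii) The functional $Q\mapsto\operatorname{tr}(HQ(\cosh\alpha))$ on $\mathcal P$ is nonnegative on $\mathcal Q$, and $I\in\mathcal P$. By M. Riesz's extension theorem, it extends to a positive functional on all continuous symmetric matrix functions on $[-1,1]$. It therefore equals $\int\operatorname{tr}(Q\,d\nu)$ for a positive semidefinite measure $\nu$. This means that $\int p\,d\nu_{ij}=p(\cosh\alpha)H_{ij}$ for all scalar polynomials with $\deg p\le\tau_{ij}$. Take $d\mu=(\cosh\alpha-x)\,d\nu/\sinh\alpha$. ∎

Define $K_0\doteq\int d\mu$ and $K_s\doteq2\rho^s\int C_s\,d\mu$ for $s\ge1$. The kernel in (5) is the Poisson kernel $1+2\sum_{s\ge1}\rho^sC_s(x)$. Hence
$$\sum_{s\ge0}K_s=H,\qquad (K_s)_{ij}=0\ \ (s<\tau_{ij}),\qquad \tanh\tfrac\alpha2\,K_0\preceq H\preceq\coth\tfrac\alpha2\,K_0.\tag{6}$$
In particular, $K_0$ is block diagonal and positive definite. The method has three steps.

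- *Initialization:* Set $h^t=u^t=\mathbf 0$ for $t<0$.
- *Local Plan:* At time $t\ge0$, $S_i$ computes and broadcasts
$$h_i^t=\operatorname*{argmin}_{h\in\mathcal U_i}\ \tfrac12\langle h,(K_0)_{ii}h\rangle+\Big\langle h,\sum_{s\ge1}(K_sh^{t-s})_i-g_i\Big\rangle.\tag{7}$$
- *Averaging:* $S_i$ updates its output by $u_i^t=\rho^2u_i^{t-1}+(1-\rho^2)h_i^t$.

By (6), the update (7) uses only plans that have already reached $S_i$.

## III. Feasibility, Convergence and Optimality Results

This section proves the main theorem, from which (1) follows.

**Theorem 3.1: (Minimum Overhead)** Fix $H$, $\tau$, an integer $T\ge0$ and $\delta>0$.

(a) For every $d$ and every instance, the iterates of the method are feasible and
$$J(u^T)-J^*\le18\,e^{-2\alpha(T+1)}\big(J(\mathbf 0)-J^*\big).$$
With $B=O(d)$ bits per message, the method has error at most $18e^{-2\alpha(T+1)}+\delta$.

(b) There is $c>0$ such that, for all sufficiently large $d$, every protocol with deadline $T$ and $B\le e^{cd}$ has error at least $e^{-2\alpha(T+\bar\tau)}-\delta$. This remains true if a known quadratic form bounded in absolute value by $c\|u\|^2$ is added to $J$.

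Here and below, $c$ and the constants in $O(\cdot)$ may depend on $H,\tau,T,\delta$, but not on $d$ or the instance.

### A. Feasibility and Convergence

*Proof of Theorem 3.1(a):* Each $u_i^t$ is a convex combination of points of $\mathcal U_i$, so it is feasible.

For all integers $t$, put $e^t\doteq h^t-u^*$ and $\gamma_t\doteq\langle Hu^*-g,e^t\rangle\ge0$. Test the optimality conditions of (7) at $u^*$ and use $\sum K_s=H$. This gives
$$\Big\langle e^t,\sum_{s\ge0}K_se^{t-s}\Big\rangle+\gamma_t\le0,\qquad t\ge0.\tag{8}$$

Write $x=\cos\omega$ and $z=e^{\imath\omega}$, with $0\le\omega\le\pi$. For complex matrix functions define the seminorm $\|\xi\|_\mu^2\doteq\int\operatorname{tr}(\xi^\dagger\,d\mu\,\xi)$. The kernel in (5) equals $(1-\rho^2)/|1-\rho z|^2$. So for a constant real matrix $e$,
$$\|e\|_H^2=(1-\rho^2)\,\|e/(1-\rho z)\|_\mu^2.\tag{9}$$

Let $\xi_t\doteq\sum_{s\ge0}(\rho z)^se^{t-s}=e^t+\rho z\xi_{t-1}$. Expanding the square and using (8),
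$$\|\xi_t\|_\mu^2=\rho^2\|\xi_{t-1}\|_\mu^2+\Big\langle e^t,\sum_{s\ge0}K_se^{t-s}\Big\rangle\le\rho^2\|\xi_{t-1}\|_\mu^2-\gamma_t,\qquad t\ge0.$$
For $t<0$, (9) gives $\|\xi_t\|_\mu=V\doteq\|u^*\|_H/\sqrt{1-\rho^2}$. Therefore
$$\|\xi_t\|_\mu\le\rho^{t+1}V\ \text{ for all integers }t,\qquad\sum_{t=0}^T\rho^{2(T-t)}\gamma_t\le\rho^{2T+2}V^2.\tag{10}$$

We have $u^T-u^*=(1-\rho^2)\sum_{s\ge0}\rho^{2s}e^{T-s}$. Substituting $e^t=\xi_t-\rho z\xi_{t-1}$,
$$\sum_{s\ge0}\rho^{2s}e^{T-s}=\xi_T+(\rho-z)\sum_{s\ge1}\rho^{2s-1}\xi_{T-s}.$$
Divide by $1-\rho z$ and note that $|\rho-z|=|1-\rho z|\ge1-\rho$. By (10), each of the two resulting terms has seminorm at most $\rho^{T+1}V/(1-\rho)$. Hence (9) gives
$$\|u^T-u^*\|_H\le2(1+\rho)\rho^{T+1}\|u^*\|_H.$$
Also by (10), $\langle Hu^*-g,u^T-u^*\rangle\le\rho^{2T+2}(\|u^*\|_H^2+\gamma_{-1})$. Consequently,
$$J(u^T)-J^*\le\rho^{2T+2}\big(9\|u^*\|_H^2+\gamma_{-1}\big).$$
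Since $J(\mathbf 0)-J^*=\frac12\|u^*\|_H^2+\gamma_{-1}$, the first claim follows.

On normalized instances the plans are $O(1)$, because $\|e^t\|_{K_0}=\|\xi_t-\rho z\xi_{t-1}\|_\mu$. Round each transmitted plan to an $\eta$-net of a sufficiently large ball. For fixed $\eta$ this takes $O(d)$ bits. The minimizer in (7) is Lipschitz in its linear term, uniformly in $\mathcal U_i$, so the plans up to time $T$ change by $O(\eta)$. Thus (8) holds up to $O(\eta)$, and the final bound increases by at most $\delta$ for small $\eta$. Each $S_i$ averages its own unrounded plans, which preserves feasibility. ∎

### B. Optimality

We first outline the proof of part (b). The polynomial of Lemma 2.3(i) is the spectral density of a Gaussian process. From this process we build, for each sub-system, a path leading from $\mathbf 0$ to a nearly optimal point. The degree bounds make each step independent of all earlier steps that could have reached that sub-system. We hide the path in a large tree and let $\mathcal U_i$ be the convex hull of the tree. No protocol finds the last step by time $T$.

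**Lemma 3.2: (Gaussian Paths)** Let $d=1$ and $0<\delta<1$. There are centered jointly Gaussian vectors $g$ and $\Delta_i^t\in\mathbb R^{m_i}$, $0\le t\le T+1$, with the following properties. Put $y_i^t\doteq\Delta_i^0+\dots+\Delta_i^t$ and $v_i\doteq y_i^{T+1}$.

(i) For $t\le T$, $(\Delta_i^{t+1},\dots,\Delta_i^{T+1})$ is independent of the family consisting of $g$ and all $\Delta_j^s$ with $s+\tau_{ij}\le t$.

(ii) $\mathbb EJ(v)=-(1-\delta)$. If each $u_i$ is a convex combination of $\mathbf 0,y_i^0,\dots,y_i^{T+1}$ with nonrandom weights, then $\mathbb EJ(u)\ge\mathbb EJ(v)$.

(iii) If, in addition, every $y_i^{T+1}$ has weight zero, then $\mathbb EJ(u)\ge\mathbb EJ(v)+(1-\delta)^2\rho^{2(T+\bar\tau)}$.

*Proof:* Take $Q$ from Lemma 2.3(i) and write $Q(\cos\omega)=\sum_{|s|\le\bar\tau}R_se^{\imath s\omega}$. Then $Q(\cosh\alpha)=\sum_sR_s\rho^s$. Since $Q(\cos\omega)\succeq0$, there is a centered stationary Gaussian sequence $w(r)\in\mathbb R^m$, $r\in\mathbb Z$, with $\mathbb E\,w(r)w(s)'=R_{r-s}$. By the degree bounds,
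$$\mathbb E\,w_i(r)w_j(s)'=0\quad\text{whenever }|r-s|>\tau_{ij}.\tag{11}$$

Let $Z_i(t)\doteq\sum_{r>t}\rho^rw_i(r)$. Let $\mathcal Z_k$ be the set of random vectors $X$ in which each $X_i$ is a finite nonrandom convex combination of the $Z_i(t)$ with $t\le k$. Put $F(k)\doteq\inf_{X\in\mathcal Z_k}\mathbb E\|X\|_H^2$.

Stationarity gives $F(k)=\rho^{2k}F(0)$. For $X\in\mathcal Z_0$, the vector $X_i$ is $Z_i(0)$ plus an independent term. Since $H\succ0$ and $Q\ne0$, it follows that $F(0)>0$. Choose $v\in\mathcal Z_0$ with $(1-\delta)\mathbb E\|v\|_H^2\le F(0)$, and scale $w$ so that $\frac12\mathbb E\|v\|_H^2=1-\delta$.

Choose $t_0\ge0$ so that $v$ involves only the $w(r)$ with $r>\bar\tau-t_0$. Define
$$g\doteq Hv-H\sum_{r>-t_0}\rho^rw(r),\qquad y_i^t\doteq v_i-Z_i(t+\bar\tau)\quad(0\le t\le T).$$
Together with $y_i^{T+1}=v_i$, this determines the $\Delta_i^t$. The vector $g$ involves only times $r\le0$. For $s\le T$, the vector $y_j^s$ involves only the $w_j(r)$ with $r\le s+\bar\tau$. The increments of $S_i$ after $t$ involve only the $w_i(r)$ with $r>t+\bar\tau$. So (11) gives (i).

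For $r>\bar\tau-t_0$, Lemma 2.3(i) gives
$$\mathbb E\langle w_i(r),(Hv-g)_i\rangle=\rho^r\sum_j\operatorname{tr}\big(H_{ij}Q_{ji}(\cosh\alpha)\big)=0.$$
Hence $\mathbb EJ(u)-\mathbb EJ(v)=\frac12\mathbb E\|u-v\|_H^2$ for every $u$ as in (ii), including $u=\mathbf 0$. This proves (ii). In case (iii) we have $v-u\in\mathcal Z_{T+\bar\tau}$, and $\frac12F(T+\bar\tau)\ge(1-\delta)^2\rho^{2(T+\bar\tau)}$. ∎

The random instance is built as follows. Take $d$ independent copies of the family in Lemma 3.2, use them as columns, and scale by $d^{-1/2}$. We keep the same notation for the resulting matrices.

For each $i$, take a complete $M$-ary tree with levels $0,\dots,T+1$, and an independent uniformly random *hidden path* from the root to a leaf. Label the level-$t$ vertex of this path by $\Delta_i^t$. Label every other level-$t$ vertex by an independent copy of $\Delta_i^t$. The *position* of a vertex is the sum of the labels from the root to that vertex. Let $\mathcal U_i$ be the convex hull of $\mathbf 0$ and all positions.

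**Lemma 3.3: (Hidden Leaf)** Suppose that each $S_i$ is given $g$ and its labelled tree. Consider a deterministic protocol with deadline $T$ whose messages have total length $L$. Suppose that the last message of each $S_i$ includes a list of at most $k$ leaves of its tree. Then the probability that some list contains the hidden leaf of that tree is at most
$$\frac{nk}M+n(T+1)\Big(\frac1M+\sqrt{\frac{2(2L+\ln M)}M}\Big).$$

*Proof:* For an event $b=(i,t)$, write $(j,s)\le b$ if $s+\tau_{ij}\le t$. This is a partial order by the triangle inequality. Let $W_b$ consist of $g$ and the hidden path of $S_i$ up to level $t$, with its labels. Let $Y_b$ consist of the remaining child indices and labels of that path. By Lemma 3.2(i), $Y_b$ is independent of $(W_a)_{a\le b}$.

*Step 1: a set of trees reveals little about $Y_b$.* Condition on $W_b$. Let $A$ be a set of labelled trees of $S_i$ with $\Pr(A|W_b)>0$, and put $f_A\doteq\Pr(A|W_b,Y_b)/\Pr(A|W_b)$. We claim that
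$$\mathbb E\big[\,|f_A-1|\ \big|\ W_b\big]\le\sqrt{\frac2M\ln\frac1{\Pr(A|W_b)}}.\tag{12}$$
The $M$ subtrees below the current vertex are independent. The whole tree is independent of the remaining child indices, because hidden labels and decoys have the same law. Conditioning on $A$ changes the law of the tree by relative entropy $\ln(1/\Pr(A|W_b))$. Relative entropy with respect to a product measure is superadditive, so the average over the $M$ subtrees is at most $1/M$ of this amount.

Now $Y_b$ is obtained by choosing one subtree uniformly and reading it along a uniform path. By data processing, the same bound holds for the relative entropy of the law of $Y_b$ given $A$. The density of this law is $f_A$, and Pinsker's inequality [18] gives (12).

*Step 2: an auxiliary process.* Order the events by time, breaking ties arbitrarily, and fix a string of messages. Let $A_b$ be the set of trees for which $S_i$, on receiving messages from this string, sends the messages of the string at times $0,\dots,t$. Define $A_b^-$ likewise for times $0,\dots,t-1$.

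Given $g$ and all labelled hidden paths, the trees are independent. Conditioning on earlier messages restricts each tree separately. Hence, given these data and the earlier messages, the message at $b$ has the law $p_b$ below. Define an auxiliary process with the same $g$ and hidden paths, which draws this message from $q_b$ instead:
$$p_b\doteq\frac{\Pr(A_b|W_b,Y_b)}{\Pr(A_b^-|W_b,Y_b)},\qquad q_b\doteq\frac{\Pr(A_b|W_b)}{\Pr(A_b^-|W_b)}.$$
If a denominator vanishes, use a fixed message with an empty list.

The law $q_b$ depends only on $W_b$ and on the messages at events $a<b$. By induction, the auxiliary messages at events $a\le b$ are functions of $(W_a)_{a\le b}$ and independent coins. So $Y_b$ is independent of these messages and $W_b$ together. In particular, each auxiliary list contains its hidden leaf with probability at most $k/M$.

*Step 3: comparison.* Couple the two processes maximally, one event at a time. Call $b$ *rare* if $\Pr(A_b^-|W_b)<2^{-L}/M$. In the true process the tree belongs to $A_b^-$. A union bound over the $2^L$ strings shows that $b$ is rare there with probability at most $1/M$.

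If $b$ is not rare, use the identity $q_bf_{A_b}=p_bf_{A_b^-}$. Summing over the possible messages at $b$ gives
$$\sum|p_b-q_b|\le\sum q_b\,|f_{A_b}-1|+|f_{A_b^-}-1|.$$
In the auxiliary process we may average over $Y_b$ and apply (12). Since $\Pr(A_b|W_b)=q_b\Pr(A_b^-|W_b)$ and $q_b$ has entropy at most $L$, Jensen's inequality bounds the average by $2\sqrt{2(2L+\ln M)/M}$.

Thus the first disagreement occurs at $b$ with probability at most $1/M+\sqrt{2(2L+\ln M)/M}$. Summing over the $n(T+1)$ events completes the proof. ∎

*Proof of Theorem 3.1(b):* Assume $\delta<1$, fix a small $\eta\in(0,\delta/2)$, and let $M=\lceil e^{2cd}\rceil$. Describe a feasible point $u(\lambda)$ by its convex weights $\lambda$ on $\mathbf 0$ and the positions. Let $\bar J(\lambda)$ be the expectation of $J(u(\lambda))$ over $g$ and the labels, with the vertices of the hidden paths fixed.

The value $J(u(\lambda))$ is a combination, with bounded total weight, of terms $\langle X,H_{ij}X'\rangle$ and $\langle g_i,X\rangle$, where $X$ and $X'$ here denote positions. There are $O(M^{2T+2})$ such terms. Each is an average of $d$ independent bilinear forms in Gaussian vectors of bounded covariance. By Bernstein's inequality [19], each deviates from its mean by a fixed amount with probability exponentially small in $d$. The same holds for the squared norms of the positions.

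So, for small $c$ and with probability $1-o(1)$, all positions have norm $O(1)$ and $|J(u(\lambda))-\bar J(\lambda)|\le\eta$ for all $\lambda$. After decreasing $c$, the permitted perturbation of $J$ raises this bound to at most $2\eta$.

Move the weight of each vertex to its last ancestor on the hidden path. This removes from $u(\lambda)$ a centered term independent of $g$ and the hidden labels, so it cannot increase $\bar J$. Lemma 3.2(ii) now gives $|J^*+1-\delta|\le2\eta$. In particular, the instance is normalized. Lemma 3.2(iii) gives
$$J(u(\lambda))-J^*\ge(1-\delta)^2\rho^{2(T+\bar\tau)}-O(\eta)\tag{13}$$
whenever every hidden leaf has weight below $\eta$.

Fix the seed of the protocol. Let $S_i$ represent its output by the weight vector of least norm. Append to its last message the list of leaves of weight at least $\eta$. Then $k\le1/\eta$ and $L=O(e^{cd}+d)$, so the bound of Lemma 3.3 tends to zero, uniformly in the seed. Hence, with probability $1-o(1)$, the instance is normalized and the output satisfies (13).

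Optimality gaps are nonnegative. Averaging over the seed therefore yields a normalized instance whose expected gap is at least the right side of (13), less $o(1)$. Taking $\eta$ small and renaming $\delta$ proves the claim. ∎

## IV. Distributed Model Predictive Control Method

In predictive control, the time axis supplies the replication needed in Theorem 3.1(b).

Consider a stable linear time-invariant plant with $m$ inputs and a quadratic stage cost, such as that of [3]. Let the inputs be zero after the horizon $N$, and sum the cost to infinity. This amounts to a quadratic terminal penalty. The Hessian is then block Toeplitz,
$$H^{(N)}=[\Phi_{k-l}]_{k,l=0}^{N-1},$$
with exponentially decaying $\Phi_s$. We assume that the symbol $\Phi(\omega)\doteq\sum_s\Phi_se^{-\imath s\omega}$ is positive definite for all $\omega$, and not block diagonal for some $\omega$.

Sub-system $S_i$ holds a constraint set $\mathcal U_i\subset\mathbb R^{Nm_i}$ for its input sequence. The error is again the worst case over these sets and the linear term.

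Let $H_\omega$ be the real $2m\times2m$ matrix of the form $\zeta\mapsto\zeta^\dagger\Phi(\omega)\zeta$, where $S_i$ owns the real and imaginary parts of $\zeta_i$. Put
$$\alpha_\infty\doteq\inf_\omega\alpha(H_\omega,\tau).$$

**Theorem 4.1: (Long Horizons)** For every $N$, $\alpha(H^{(N)},\tau)\ge\alpha_\infty$. Thus the method multiplies the optimality gap by at most $18e^{-2\alpha_\infty(T+1)}$. Conversely, for every $T$ and $\delta>0$ there is $c>0$ such that, for all sufficiently large $N$, every protocol with deadline $T$ and $B\le e^{cN}$ has error at least $e^{-2\alpha_\infty(T+\bar\tau)}-\delta$.

*Proof:* Let $E_\omega$ be the real matrix of the map $u\mapsto\sum_ku[k]e^{-\imath k\omega}$. It acts on each sub-system separately. By Parseval's identity,
$$H^{(N)}=\frac1{2\pi}\int_{-\pi}^{\pi}E_\omega'H_\omega E_\omega\,d\omega,\qquad I=\frac1{2\pi}\int_{-\pi}^{\pi}E_\omega'E_\omega\,d\omega.$$
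If $Q\ne0$ belongs to the cone for $H^{(N)}$, then $E_\omega QE_\omega'$ belongs to the cone for $H_\omega$. It is nonzero on a set of $\omega$ of positive measure. Hence $\operatorname{tr}(H^{(N)}Q(\cosh\beta))>0$ for $\beta<\alpha_\infty$. This proves the first claim.

For the converse, choose $\omega_0$ with $\alpha(H_{\omega_0},\tau)$ close to $\alpha_\infty$. Let $c_0$ be the constant of Theorem 3.1(b) for $H_{\omega_0}$ and $\delta/2$. Choose $\omega\notin\pi\mathbb Z$ with $\|H_\omega-H_{\omega_0}\|\le c_0$.

Divide the horizon into $d=\lfloor N/\ell\rfloor$ windows of length $\ell$. Map $\zeta=(\zeta^1,\dots,\zeta^d)\in\mathbb C^{m\times d}$ to the sequence that equals $\sqrt{2/\ell}\operatorname{Re}(\zeta^re^{\imath k\omega})$ on window $r$ and is zero after the last window. This map acts on each sub-system separately. Uniformly in $d$,
$$u'H^{(N)}u=\sum_r(\zeta^r)^\dagger\Phi(\omega)\zeta^r+O(1/\ell)\,\|\zeta\|^2.$$
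Indeed, at lag $s$ at most $|s|$ terms per window cross a boundary, and $\sum_s|s|\,\|\Phi_s\|<\infty$. The terms at frequency $2\omega$ form bounded geometric sums.

For a large fixed $\ell$, the map is therefore injective, and the restricted cost is a permitted perturbation of the cost with Hessian $H_{\omega_0}$. Embed the constraint sets by this map and extend the linear term. A protocol for horizon $N$ then becomes a protocol covered by Theorem 3.1(b). Take $c=c_0/(2\ell)$. ∎

**Remark 4.2:** The hard constraint sets are polytopes with very many vertices. The lower bounds make no claim about sets with short descriptions, such as boxes, which can simply be transmitted. Hard state constraints that couple different $u_i$ are outside the model (2).

## V. Hierarchical Architectures and Automated Irrigation Channels

For a partition $\Pi$ of the sub-systems, let $\kappa(\Pi)$ be the smallest $\kappa$ such that $H\preceq G\preceq\kappa H$ for some $G$ that is block diagonal with respect to $\Pi$.

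We use Chebyshev's inequality: if $\deg f\le k$ and $|f|\le1$ on $[-1,1]$, then
$$|f(\cosh\beta)|\le\cosh k\beta,\qquad\text{and hence}\qquad|f(1+y)|\le e^{k^2y}\quad(y\ge0).\tag{14}$$

### A. Hierarchical Architectures

**Proposition 5.1: (Single Level)** Let $\tau_{ij}=a$ for all $i\ne j$, and let $\kappa$ correspond to the partition into single sub-systems. Then
$$e^{-a\alpha}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

*Proof:* The claim is that $\cosh a\alpha=(\kappa+1)/(\kappa-1)$. Let $G$ attain $\kappa$, and let $Q\in\mathcal Q$ be nonzero. Then $A\doteq\operatorname{tr}(GQ)$ is a positive constant. The polynomial $f\doteq\operatorname{tr}(HQ)$ has degree at most $a$ and lies between $A/\kappa$ and $A$ on $[-1,1]$. By (14), $f(\cosh\beta)>0$ whenever $\cosh a\beta<(\kappa+1)/(\kappa-1)$. This bounds $\alpha$ from below.

For $a=1$, (6) gives $\kappa\le\coth^2(\alpha/2)$, which is the reverse bound. For general $a$, insert $Q(C_a(x))$ in (3), where $Q$ is extremal for $a=1$. ∎

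An $r$-level architecture consists of partitions $\Pi_1,\dots,\Pi_r$ and delays $1\le a_1\le\dots\le a_r$. Here $\Pi_1$ consists of single sub-systems, each partition refines the next, and $\Pi_r$ has at least two blocks. The delay $\tau_{ij}$ is $a_k$, where $k$ is the largest index for which $\Pi_k$ separates $i$ and $j$. Put $\kappa_k\doteq\kappa(\Pi_k)$.

**Theorem 5.2: (Hierarchies)** For every Hessian and every $r$-level architecture,
$$\frac12\max_ka_k(\sqrt{\kappa_k}-1)\ \le\ \frac1\alpha\ \le\ 3r\Lambda,\qquad\Lambda\doteq\Big(\sum_{k=1}^ra_k^2\kappa_k\Big)^{1/2}.$$

*Proof:* Suppose $\kappa_k>1$. Regard the blocks of $\Pi_k$ as sub-systems with common delay $a_k$. The cone of this network is contained in $\mathcal Q$. Proposition 5.1 therefore gives $a_k\alpha\le2/(\sqrt{\kappa_k}-1)$, which is the left inequality.

For the right inequality, let $\tilde G_k$ attain $\kappa_k$, and put
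$$G_k\doteq r\Big(\sum_{j\le k}\tilde G_j^{-1}\Big)^{-1}\quad(k\le r),\qquad G_{r+1}\doteq H.$$
Then $G_1\succeq\dots\succeq G_{r+1}$. For $k\le r$, the matrix $G_k$ is block diagonal for $\Pi_k$, and $G_k\preceq r\kappa_kH$.

Fix a nonzero $Q\in\mathcal Q$. Put $f_k\doteq\operatorname{tr}(G_kQ)$ and $f\doteq f_{r+1}$. Then $f_1$ is constant, $\deg f_{k+1}\le a_k$, and $0\le f_{k+1}\le f_k$ on $[-1,1]$. Write $f_k(x)=f_k(1)+(1-x)\phi_k(x)$ and $D_k\doteq\max_{[-1,1]}|\phi_k|$, so that $D_1=0$.

For $-1\le x<1$, both $f_{k+1}(x)$ and $f_{k+1}(1)$ lie between $0$ and $f_k(1)+(1-x)D_k$. Hence
$$|\phi_{k+1}(x)|\le D_k+\frac{f_k(1)}{1-x}.$$
Use this on $[-1,1-1/(ra_k^2)]$ and extend it to $[-1,1]$ by a rescaled form of (14). This gives
$$D_{k+1}\le e^{2/r}\big(D_k+r^2a_k^2\kappa_kf(1)\big).$$
Thus $D_{r+1}\le e^2r^2\Lambda^2f(1)$.

If $\beta\le1/(3r\Lambda)$, then $(\cosh\beta-1)\cosh a_r\beta\le\beta^2$. By (14),
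$$f(\cosh\beta)\ge f(1)-\beta^2D_{r+1}\ge(1-e^2/9)f(1)>0.$$
Hence $\alpha\ge1/(3r\Lambda)$. ∎

**Corollary 5.3: (Choice of Neighborhoods)** Fix an inner delay $a$, an outer delay $b\ge a$, and any family of permitted partitions into at least two neighborhoods. Let $\alpha_\Pi$ be the exponent of the two-level architecture with neighborhoods $\Pi$. If $\Pi^\circ$ minimizes $\kappa(\Pi)$ over the family, then
$$1/\alpha_{\Pi^\circ}\le24/\alpha_\Pi+12b\qquad\text{for every permitted }\Pi.$$

*Proof:* Theorem 5.2 gives $1/\alpha_{\Pi^\circ}\le6\big(a\sqrt{\kappa_1}+b\sqrt{\kappa(\Pi)}\big)\le6(a+b+4/\alpha_\Pi)$. ∎

The next proposition shows that the method of [2], [3] depends linearly on $\kappa(\Pi)$, where the square root is attainable.

**Proposition 5.4: (Effect of the Weights)** For any weights $\pi_i,\lambda_i$ permitted in [3] and any number $\bar p$ of inner iterates, the worst-case relative gap of that method after $s$ outer iterates is at least $(1-1/\kappa(\Pi))^{2s}$.

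*Proof:* Without constraints, an outer iterate is $u\mapsto u-\Gamma\nabla J(u)$. The matrix $\Gamma$ is block diagonal for $\Pi$. On a neighborhood $e$ with Hessian block $H_e$ and weight $\lambda_e$,
$$\Gamma_e=\lambda_e\big(I-(I-P_eH_e)^{\bar p}\big)H_e^{-1},\qquad P_e\doteq\operatorname{diag}(\pi_iH_{ii}^{-1}).$$
The $\pi_i$ sum to one on each neighborhood, and the $\lambda_e$ sum to one. Convexity therefore gives $H_e\preceq P_e^{-1}$ and $H\preceq\operatorname{diag}(H_e/\lambda_e)$. Hence $\Gamma$ is symmetric and $0\prec\Gamma\preceq H^{-1}$.

The eigenvalues of $\Gamma H$ thus lie in $(0,1]$, and the ratio of the extreme ones is at least $\kappa(\Pi)$. So the smallest is at most $1/\kappa(\Pi)$. Choose $g$ so that $u^*$ is a corresponding eigenvector. ∎

### B. Automated Irrigation Channels

In the pool model of [3], the water level of a pool is driven by the flows at its two gates. Suppose that these flows are the decision variables, and that levels and flows are penalized quadratically. The Hessian is then block tridiagonal. The following formula covers such channels when messages are relayed from gate to gate.

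**Proposition 5.5: (Cascades and Trees)** Let $\tau$ be the path metric of a tree on the sub-systems, and let $H_{ij}=0$ for distinct non-adjacent $i,j$. Then $\alpha$ is the smallest $\beta>0$ for which the matrix
$$H[\beta]\doteq\big[\cosh(\beta\tau_{ij})\,H_{ij}\big]_{i,j=1}^n$$
is not positive definite.

*Proof:* Suppose that $y'H[\beta]y\le0$ for some $y\ne0$. Define
$$Q_{ij}(\cos\omega)\doteq y_iy_j'\cos\big((\tau_{1i}-\tau_{1j})\omega\big).$$
This is the real part of a positive semidefinite matrix of rank one. Also $|\tau_{1i}-\tau_{1j}|\le\tau_{ij}$, with equality on edges. So $Q\in\mathcal Q\setminus\{0\}$ and $\operatorname{tr}(HQ(\cosh\beta))=y'H[\beta]y\le0$.

Conversely, suppose that $H[\beta]-\epsilon I\succ0$ for some $\epsilon>0$. Eliminating leaves by Schur complements writes this matrix as a sum of positive semidefinite matrices, one supported on each edge $\{i,j\}$. Such a matrix has diagonal blocks $X_i,X_j$, say, and off-diagonal block $\cosh(\beta\tau_{ij})H_{ij}$. It remains positive semidefinite when the sign of its off-diagonal blocks is changed. So for $Q\in\mathcal Q$ and $x\in[-1,1]$,
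$$2\cosh(\beta\tau_{ij})\,\big|\operatorname{tr}(H_{ij}Q_{ji}(x))\big|\le\operatorname{tr}(X_iQ_{ii})+\operatorname{tr}(X_jQ_{jj}).$$
By (14), $2|\operatorname{tr}(H_{ij}Q_{ji}(\cosh\beta))|$ is at most the same constant right side. Summing over the edges gives $\operatorname{tr}(HQ(\cosh\beta))\ge\epsilon\operatorname{tr}Q$, which is positive for $Q\ne0$. ∎

A delay on a link thus acts as an amplification of the coupling across that link by the factor $\cosh(\beta\tau_{ij})$. The best exponent is reached when the amplified cost loses strict convexity.

## VI. Conclusion and Direction for Future Research

For strictly convex quadratic costs with private convex constraints and fixed symmetric delays, the worst-case communication overhead in high dimension is $\ln(1/\varepsilon)/(2\alpha)$, up to an additive term independent of $\varepsilon$. The exponent is given by (3), and it is attained by a time-invariant method with feasible iterates. The same holds for long-horizon DMPC under the assumptions of Section IV. For two-level architectures, minimizing $\kappa(\Pi)$ selects neighborhoods that are optimal up to the constants of Corollary 5.3.

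We have not given an efficient algorithm for minimizing $\kappa(\Pi)$ over partitions. It also remains to treat hard coupled state constraints, and delays that grow with the length of a message.
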